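\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}

\begin{document}
\title{A Short Proof of the Distortion-Power Scaling Law\\ for Dense Gaussian Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of a scaling law of Liu and Ulukus. A collector reconstructs a Gaussian process from $N$ equally spaced sensors, which share a power $P$ on a cooperative Gaussian channel with gains between two positive constants. Suppose that the Karhunen-Lo\`eve eigenvalues are of order $k^{-x}$ with $x>1$, that the mean-square increments are $O(|t-s|^\alpha)$ with $\alpha>0$, and that $N^{-1/2+\epsilon}\le P\le e^{N^{\alpha/(x-1)}}/N$ for some $\epsilon>0$. Then the least achievable distortion is of order $(\log(NP))^{1-x}$, and a separation-based scheme without feedback attains this order. The scheme selects $O(\log(NP))$ sensors greedily, and each selection costs a constant number of bits per sample. The proof uses no multiterminal coding theorem, no eigenvalue estimates for the sampled covariance matrix, and no regularity of the eigenfunctions.
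\end{abstract}

\section{Introduction}
In a dense sensor network, neighbouring nodes measure almost the same value and can hear one another. The first fact reduces what must be sent, and the second increases what can be sent. This paper concerns the resulting tradeoff when $N$ sensors with total power $P$ report a spatial Gaussian process to one collector.

Gastpar and Vetterli \cite{GV} showed that many amplify-and-forward relays can support a rate of order $\log N$. El Gamal \cite{EG} used cooperation among sensors to gather band-limited fields. Our channel code is that of \cite{GV}, and we claim nothing new for it.

Liu and Ulukus \cite{LU} showed that the least distortion is of order $(\log(NP))^{1-x}$. Their result covers a class of processes with eigenvalues of order $k^{-x}$, and powers from $N^{-1/2+\epsilon}$ up to a stretched exponential in $N$. The proofs appear in the long version \cite{LUlong}, which contains the only complete argument known to us. There, all $N$ samples are compressed by a multiterminal rate-distortion code \cite{FG}. The performance of that code depends on the spectrum of an $N\times N$ covariance matrix, which must then be compared with the spectrum of the process. This comparison is the main difficulty, and it uses regularity assumptions on the eigenfunctions. We use a different source code, for which no such comparison is needed.

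Kashyap et al.\ \cite{KLXL} showed, for stationary fields and a fixed distortion, that scalar quantizers used in rotation keep the sum rate bounded as $N$ grows. We also use scalar quantizers, but we need the correct order of the rate as the distortion tends to zero.

Our rule for choosing sensors comes from low-rank matrix approximation. It is pivoted Cholesky elimination with a pivot that removes a large part of the trace, as in Fornace and Lindsey \cite{FL}. The averaging argument that finds the pivot underlies adaptive sampling \cite{DRVW} and randomly pivoted Cholesky \cite{CETW}. Divan and Gilles \cite{DG} prove the rate $k^{1-x}$ for the latter, and our recursion is of a kind familiar from greedy approximation \cite{DT}. The pivoting results concern exact samples, whereas our samples must be quantized. For this we use two more standard devices: unbiased random rounding \cite{GS}, and binning \cite{SW} by graph colouring \cite{Wit}.

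Our contribution is to combine these ideas through one observation. Round the chosen sample at random, with a step equal to the standard deviation of the collector's current error at that point. This keeps three quarters of the gain of an exact Cholesky step, and the rounded value costs fewer than four nats to convey. Hence $M$ steps cost $O(M)$ nats and leave a distortion $O(M^{1-x})$, apart from the error due to the spacing of the sensors. The network can afford $M$ of order $\log(NP)$. The resulting Theorem~\ref{main} contains the scaling law of \cite{LU}. Apart from the Karhunen-Lo\`eve expansion and basic facts on entropy and probability, we quote only Shannon's coding theorem for the scalar Gaussian channel.

\section{System Model}
We use the model of \cite{LU}. Let $S(t)$ be a zero-mean Gaussian process with continuous autocorrelation $K(t,s)$. Rescaling space leaves the normalized distortion unchanged, so we take $t\in[0,1]$ and write $\|\cdot\|$ for the $L^2$ norm. Sensor $i\in\{1,\dots,N\}$ sits at $t_i=(i-1)/(N-1)$ and sees the values at $t_i$ of $n$ independent copies $S^{(1)},\dots,S^{(n)}$ of $S$. The collector is node $0$.

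A block has $\kappa n$ channel uses, where $\kappa$ is a fixed positive integer. In each use, node $i$ sends $X_i$ and receives
\begin{align}
Y_i=\sum_{j\ne i}h_{ji}X_j+Z_i,\qquad i=0,\dots,N.
\end{align}
The noises are standard Gaussian, independent across nodes and time, and independent of the source. The gains are known and satisfy $0<\hl\le h_{ji}\le\hu$, where $\hl$ and $\hu$ do not depend on $N$. Each input is a function of the node's own samples, if it has any, and of its past outputs. In particular, the collector may send feedback. The average of $\sum_{i=1}^N\E X_i^2$ over the block may not exceed $P=P(N)$.

From its outputs, the collector forms estimates $\hat S^{(l)}$. We write $D^N$ for the infimum, over all $n$ and all codes, of
\begin{align}
\frac1n\sum_{l=1}^n\E\|S^{(l)}-\hat S^{(l)}\|^2 .
\end{align}
Logarithms are natural. Implied constants, and the constant $c>0$, do not depend on $N$ or $P$.

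\section{The Class of Processes}
Let $S=\sum_{k\ge0}S_k\phi_k$ be the Karhunen-Lo\`eve expansion. The $\phi_k$ are orthonormal, and the $S_k$ are independent Gaussian variables with variances $\lambda_0\ge\lambda_1\ge\cdots$. Let $\mathcal B$ be the class of processes for which, with some $x>1$ and positive constants $b,b',B,\alpha$,
\begin{align}
b(k+1)^{-x}\le\lambda_k&\le b'(k+1)^{-x} &&(k\ge0),\label{eig}\\
\E(S(t)-S(s))^2&\le B|t-s|^\alpha &&(s,t\in[0,1]).\label{hold}
\end{align}

The class $\mathcal A$ of \cite{LU} is defined by three conditions, and $\mathcal A\subseteq\mathcal B$ with the same $x$ and $\alpha$. The first condition bounds $\lambda_k$ above and below by multiples of $k^{-x}$ for large $k$. (The lower multiple is understood to be positive, as the lower bound in \cite{LU} requires.) Since the $\lambda_k$ are nonincreasing, this gives (\ref{eig}). The second says that $K$ is H\"older continuous of order $\alpha\in(1/2,1]$. This gives (\ref{hold}), whose left side equals $K(t,t)-2K(t,s)+K(s,s)$. The third concerns the regularity of the $\phi_k$, and we do not use it.

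For $S\in\mathcal B$, we fix a constant $a$ such that
\begin{align}
\max_tK(t,t)\le a,\qquad \sum_{k\ge m}\lambda_k\le a\,m^{1-x}\quad(m\ge1).\label{tail}
\end{align}

\section{A Lower Bound on the Distortion}
\subsection{Arbitrary Gaussian Processes}
As in \cite{LU}, we bound the information that can reach the collector. It is enough to compare this with the entropy of the first $m$ coefficients.

\begin{Lem}\label{conv}
Let $C=\frac\kappa2\log(1+\hu^2NP)$. For every integer $m\ge1$,
\begin{align}
D^N\ge m\lambda_{m-1}e^{-2C/m}.
\end{align}
\end{Lem}

\begin{IEEEproof}
Assume $\lambda_{m-1}>0$, and take a code with distortion $D$. Let $G$ be the vector of the $nm$ coefficients $S_k^{(l)}$ with $k<m$, and let $\mathbf Y$ be the vector of the collector's outputs. If the total power in use $r$ is $P_r$, then $\E Y_{0,r}^2\le1+\hu^2NP_r$ by the Cauchy-Schwarz inequality. Even with feedback, $Z_{0,r}$ is independent of $G$, the earlier outputs and the current inputs taken together. The chain rule and the concavity of the logarithm give
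\begin{align*}
I(G;\mathbf Y)\le\sum_{r}\big(h(Y_{0,r})-h(Z_{0,r})\big)\le\sum_{r}\tfrac12\log(1+\hu^2NP_r)\le nC .
\end{align*}
Let $\hat G$ be the corresponding coefficients of the estimates. Bessel's inequality gives $\E|G-\hat G|^2\le nD$. Since Gaussian vectors maximize entropy,
\begin{align*}
I(G;\mathbf Y)\ge h(G)-h(G-\hat G)\ge\frac{nm}2\log\frac{\lambda_{m-1}}{D/m}.
\end{align*}
Comparing the two bounds proves the lemma.
\end{IEEEproof}

\subsection{Processes in $\mathcal B$}
Take $m=\lfloor C\rfloor+1$ and use (\ref{eig}). For every $N$ and $P$, we obtain
\begin{align}
D^N\ge e^{-2}\,b\left(1+\tfrac\kappa2\log(1+\hu^2NP)\right)^{1-x}.\label{lower}
\end{align}

\section{An Upper Bound on the Distortion}
\subsection{Arbitrary Gaussian Processes}
Let $\pi(t)$ be the sensor position nearest to $t$, and set
\begin{align}
V(t)=S(\pi(t)),\qquad \delta=\E\|S-V\|^2 .
\end{align}
Every value of the step function $V$ is known to some sensor. We build approximations $V_0=0,V_1,V_2,\dots$ of $V$, using one rounded sample at a time. Given $V_j$, write
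\begin{align}
e_j=V-V_j,\qquad R_j(s,t)=\E\,e_j(s)e_j(t),\qquad \Delta_j=\E\|e_j\|^2 ,
\end{align}
and let $\|R_j\|$ be the $L^2$ norm of $R_j$ on $[0,1]^2$.

Suppose that $\Delta_j>0$. We have $\int\|R_j(\cdot,s)\|^2ds=\|R_j\|^2$ and $\int R_j(s,s)\,ds=\Delta_j$, and $R_j(\cdot,s)$ vanishes whenever $R_j(s,s)$ does. By averaging, there is a point $s_j$ with $\sigma_j=\sqrt{R_j(s_j,s_j)}>0$ such that
\begin{align}
g_j=R_j(\cdot,s_j)/\sigma_j\quad\text{satisfies}\quad\|g_j\|^2\ge\|R_j\|^2/\Delta_j .\label{pivot}
\end{align}
Take $\xi_j$ uniform on $[0,1)$ and independent of everything so far, and define
\begin{align}
L_j=\left\lfloor\frac{V(s_j)}{\sigma_j}+\xi_j\right\rfloor,\qquad
W_j=L_j-\frac{V_j(s_j)}{\sigma_j},\qquad
V_{j+1}=V_j+W_jg_j .\label{step}
\end{align}
The quantities $s_j$, $\sigma_j$ and $g_j$ are not random, so they can be fixed in advance. Thus the sensor at $\pi(s_j)$ computes the integer $L_j$ from its own sample and $\xi_j$, while $V_j$ is a fixed linear function of $L_0,\dots,L_{j-1}$.

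\begin{Lem}\label{one}
If $\Delta_j>0$, then $\E W_j^2\le5/4$, and for every integer $m\ge1$,
\begin{align}
\Delta_{j+1}&\le\Delta_j-\tfrac34\|R_j\|^2/\Delta_j,\label{drop}\\
\Delta_j&\le\sqrt m\,\|R_j\|+2\delta+2\sum_{k\ge m}\lambda_k .\label{split}
\end{align}
\end{Lem}

\begin{IEEEproof}
Condition on $S$ and $\xi_0,\dots,\xi_{j-1}$. The rounding error $U_j=L_j-V(s_j)/\sigma_j$ then has mean zero and takes at most two values, one unit apart. Its variance is therefore at most $1/4$. Since $W_j=e_j(s_j)/\sigma_j+U_j$, it follows that
\begin{align*}
\E W_j^2=1+\E U_j^2\le\tfrac54,\qquad \E\,W_je_j(t)=g_j(t).
\end{align*}
From $e_{j+1}=e_j-W_jg_j$, we get
\begin{align}
R_{j+1}(s,t)=R_j(s,t)-(2-\E W_j^2)\,g_j(s)g_j(t).\label{chol}
\end{align}
Integrating over the diagonal and using (\ref{pivot}) gives (\ref{drop}).

Let $\Pi$ be the orthogonal projection onto the span of $\phi_0,\dots,\phi_{m-1}$. The kernel $\sum_{k<m}\phi_k(s)\phi_k(t)$ has norm $\sqrt m$, so
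\begin{align*}
\E\|\Pi e_j\|^2=\iint R_j(s,t)\sum_{k<m}\phi_k(s)\phi_k(t)\,ds\,dt\le\sqrt m\,\|R_j\| .
\end{align*}
By (\ref{chol}), each step lowers $\E\|(I-\Pi)e_j\|^2$ by $(2-\E W_j^2)\|(I-\Pi)g_j\|^2\ge0$. Hence
\begin{align*}
\E\|(I-\Pi)e_j\|^2\le\E\|(I-\Pi)V\|^2\le2\E\|V-S\|^2+2\E\|(I-\Pi)S\|^2=2\delta+2\sum_{k\ge m}\lambda_k .
\end{align*}
Adding the last two bounds gives (\ref{split}).
\end{IEEEproof}

We turn to the channel, where we use amplify-and-forward relaying \cite{GV}.

\begin{Lem}\label{relay}
With two channel uses per symbol, total power at most $P$, and a silent collector, any sensor can reach the collector through a memoryless Gaussian channel with signal-to-noise ratio at least
\begin{align}
\Gamma=\frac{(N-1)^2\,\hl^4P^2}{N(1+2\hu^2P)} .
\end{align}
\end{Lem}

\begin{IEEEproof}
In the first use, sensor $i$ alone sends a symbol $X$, with average power at most $P$. In the second, every other sensor $j$ sends $\nu(h_{ij}X+Z_j)$, where $\nu^2=P/(N(1+\hu^2P))$. Their total average power is at most $N\nu^2(\hu^2P+1)=P$. The collector receives
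\begin{align*}
\nu\Big(\sum_{j\ne i}h_{ij}h_{j0}\Big)X+\nu\sum_{j\ne i}h_{j0}Z_j+Z_0 ,
\end{align*}
where the sums run over sensors. The signal-to-noise ratio is at least $\nu^2(N-1)^2\hl^4P/(1+\nu^2N\hu^2)=\Gamma$.
\end{IEEEproof}

We use Shannon's theorem in the following form \cite[Ch.~9]{CT}. On a Gaussian channel with signal-to-noise ratio at least $\Gamma$, every rate below $\frac12\log(1+\Gamma)$ is attained by codes in which each codeword meets the power limit and the maximal error probability tends to zero with the length.

\begin{Lem}\label{code}
If $V_J$ is defined and $J\le\frac\kappa{16}\log(1+\Gamma)$, then
\begin{align}
D^N\le\E\|S-V_J\|^2\le2\delta+2\Delta_J .
\end{align}
The bound is approached by distributed source coding followed by channel coding, without feedback.
\end{Lem}

\begin{IEEEproof}
The case $J=0$ is trivial. Otherwise, apply (\ref{step}) independently to the $n$ copies of $S$. This gives vectors $\mathbf L_j\in\mathbb Z^n$ and $\mathbf W_j\in\mathbb R^n$ for $0\le j<J$.

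\emph{Encoding.} The number of $z\in\mathbb Z^n$ with $|z|_1\le4n$ is at most $2^{4n}\sum_{z\in\mathbb Z^n}2^{-|z|_1}=48^n$. Colouring one point at a time, we can therefore colour $\mathbb Z^n$ with $48^n$ colours so that distinct points at $\ell^1$ distance at most $4n$ have different colours. Message $j$ is the colour of $\mathbf L_j$. The $J$ messages are sent in turn over the links of Lemma~\ref{relay}, with $\lfloor\kappa n/(2J)\rfloor$ symbols each. Since
\begin{align*}
\frac{\kappa}{2J}\cdot\frac12\log(1+\Gamma)\ge4>\log48,
\end{align*}
all of them arrive correctly with probability tending to one as $n\to\infty$.

\emph{Decoding.} Having found $\mathbf L_0,\dots,\mathbf L_{j-1}$, the collector knows the vector $\mathbf L_j-\mathbf W_j$, whose entries are $V_j^{(l)}(s_j)/\sigma_j$. It picks the point of the received colour within $\ell^1$ distance $2n$ of this vector, or $0$ if there is none. There is at most one such point, and it is $\mathbf L_j$ if the colour is correct and $|\mathbf W_j|_1\le2n$. As $\E|W_j|\le\sqrt{5/4}<2$, the law of large numbers shows that this inequality holds with probability tending to one. So the collector recovers $V_J^{(l)}$ for all $l$, except on an event of probability $\eta_n\to0$.

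\emph{Distortion.} Let $\psi$ clip a real number to $[-\rho,\rho]$. The collector outputs $\psi$ applied to its version of $V_J^{(l)}$. Since $\psi$ is $1$-Lipschitz, the triangle inequality through $\psi(S^{(l)})$ and $\psi(V_J^{(l)})$ gives
\begin{align*}
\big(\E\|S^{(l)}-\hat S^{(l)}\|^2\big)^{1/2}\le\big(\E\|S-\psi(S)\|^2\big)^{1/2}+\big(\E\|S-V_J\|^2\big)^{1/2}+2\rho\sqrt{\eta_n}.
\end{align*}
To make the code deterministic, fix the variables $\xi_j^{(l)}$ at values for which the distortion is at most its mean. The power constraint still holds, because it holds for every choice of codewords. Now let $n\to\infty$, and then $\rho\to\infty$.
\end{IEEEproof}

\subsection{Processes in $\mathcal B$}
It remains to solve the recursion of Lemma~\ref{one}.

\begin{Lem}\label{rec}
Let $S\in\mathcal B$. For every integer $M\ge1$, there is $J\le M$ with
\begin{align}
\Delta_J\le\max\left\{8\delta,\ 8a\left(\frac{32(x-1)}{3M}\right)^{x-1}\right\}.
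\end{align}
\end{Lem}

\begin{IEEEproof}
If $\Delta_j\le8\delta$ for some $j\le M$, we stop there. Otherwise, define $u_j>0$ by $\Delta_j=8a\,u_j^{1-x}$. Since $\Delta_j\le\Delta_0\le a$, we have $u_j\ge1$, so $m=\lceil u_j\rceil\le2u_j$. For this $m$, (\ref{tail}) shows that the last two terms of (\ref{split}) are each at most $\Delta_j/4$. Hence $\|R_j\|^2\ge\Delta_j^2/(8u_j)$, and (\ref{drop}) gives $\Delta_{j+1}\le\Delta_j\,e^{-3/(32u_j)}$. In terms of $u_j$, this reads
\begin{align*}
u_{j+1}\ge u_j\exp\left(\frac3{32(x-1)u_j}\right)\ge u_j+\frac3{32(x-1)} .
\end{align*}
Thus $u_M\ge3M/(32(x-1))$, and we take $J=M$.
\end{IEEEproof}

We can now match the two bounds.

\begin{Theo}\label{main}
Let $S\in\mathcal B$. Suppose that, for some $\epsilon>0$ and all large $N$,
\begin{align}
P\ge N^{-1/2+\epsilon}\qquad\text{and}\qquad\log(NP)\le N^{\alpha/(x-1)} .\label{range}
\end{align}
Then
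\begin{align}
D^N=\Theta\left((\log(NP))^{1-x}\right).
\end{align}
This order is attained by distributed source coding followed by amplify-and-forward channel coding, without feedback.
\end{Theo}

\begin{IEEEproof}
Since $NP\to\infty$, the lower bound follows from (\ref{lower}). For the upper bound, we may assume $\epsilon\le1/2$. If $P\le1$, then $NP^2\ge N^{2\epsilon}\ge(NP)^{2\epsilon}$. So, whether or not $P\le1$,
\begin{align*}
\Gamma\ge c\,NP\min(1,P)\ge c\,(NP)^{2\epsilon}.
\end{align*}
Hence $M=\lfloor\frac\kappa{16}\log(1+\Gamma)\rfloor$ is at least a constant multiple of $\log(NP)$ for large $N$. By (\ref{hold}), $\delta\le BN^{-\alpha}$. Lemmas~\ref{code} and~\ref{rec} give
\begin{align*}
D^N=O\left(N^{-\alpha}+(\log(NP))^{1-x}\right).
\end{align*}
The second condition in (\ref{range}) says that the first term is at most the second.
\end{IEEEproof}

The power conditions in \cite{LU} are $\lim PN^{1/2-\epsilon}>1$ and $NP\,e^{-N^{\omega}}\to0$, where $\omega$ is the minimum of five numbers, one of which is $\alpha/(x-1)$. They imply (\ref{range}). Since $\mathcal A\subseteq\mathcal B$, Theorem~\ref{main} gives the scaling law of \cite{LU} on its whole range. In particular, $D^N=\Theta((\log N)^{1-x})$ when $P$ is constant or proportional to $N$.

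\medskip
\noindent\emph{Remark (individual power limits).} The long version \cite{LUlong} imposes the stricter rule that each sensor has average power at most $P/N$. Theorem~\ref{main} holds under this rule too. The lower bound is unaffected. For the upper bound, we rotate the sensors as in \cite{KLXL}.

Fix an integer $1\le q\le N$ and split the block into $q$ equal parts. In part $r$, let $\pi(t)$ be the position of the nearest sensor whose index is $r$ modulo $q$. Lemmas~\ref{one}, \ref{code} and~\ref{rec} apply to this $\pi$ with the same proofs, and $\delta\le B(2q/N)^\alpha$. In Lemma~\ref{relay}, give the sender power $Q=qP/N$ and take $\nu^2=P/(N(1+\hu^2Q))$. A sensor then sends at power $Q$ for at most a fraction $1/(2q)$ of the time, and relays at power at most $P/N$ for at most half of the time. Its average power is therefore at most $P/N$. The ratio $\Gamma$ becomes
\begin{align*}
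\frac{(N-1)^2\,\hl^4PQ}{N(1+\hu^2(P+Q))}\ge c\,qP\min(1,P).
\end{align*}
If $P\ge N$, take $q=1$, so that $\Gamma\ge c(NP)^{1/2}$ and $\delta=O(N^{-\alpha})$. If $P<N$, take $q=\lceil N^{1-\epsilon}\rceil$ with $\epsilon\le1/2$, so that $\Gamma\ge cN^{\epsilon}\ge c(NP)^{\epsilon/2}$ and $\delta=O(N^{-\epsilon\alpha})$. In both cases $\log(1+\Gamma)$ is at least a constant multiple of $\log(NP)$, and $\delta=O((\log(NP))^{1-x})$. The proof ends as before.

\section{Conclusion}
For Gaussian processes satisfying (\ref{eig}) and (\ref{hold}), and powers satisfying (\ref{range}), the least distortion is of order $(\log(NP))^{1-x}$, and separation without feedback is order-optimal. The source code behind this is a greedy sequence of rounded samples, each costing a constant rate, and its analysis comes down to the two inequalities of Lemma~\ref{one}. It replaces the multiterminal code of \cite{LU}, whose performance we have not analysed, and we have not tried to optimize constants. The argument also shows that the scaling law needs neither the regularity of the eigenfunctions nor the restriction $\alpha>1/2$.

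\end{document}
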